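\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\PCP}{\mathrm{PCP}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\CT}{CT}

\title[The degree of polynomial complementarity problems]
{A Petrovskii--Oleinik inequality for polynomial complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f,g\colon\R^n\to\R^n$ be homogeneous polynomial maps of degrees $a$ and $b$ such that $\min\{f,g\}$ vanishes only at the origin. The topological degree of this nonsmooth map is the signed number of solutions of every complementarity problem with leading terms $f$ and $g$. We express it through signatures of explicit quadratic forms, and we determine its largest absolute value within a factor of two for all $n$, $a$ and $b$. For $R_0$-tensors of order $m$ and dimension $n\ge2$ the answer is asymptotically exact: the largest absolute degree is $\frac12+O(\frac1m)$ times the central coefficient of $(1+t+\cdots+t^{m-1})^n$, uniformly in $n$. We also bound the index of an arbitrary isolated solution of a polynomial complementarity problem.
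\end{abstract}

\maketitle

\section{Introduction}

For polynomial maps $f,g\colon\R^n\to\R^n$, the {\em polynomial complementarity problem} $\PCP(f,g)$ asks for the points $x\in\R^n$ at which
\[
f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0.
\]
These points form the set $\SOL(f,g)$. They are the zeros of the {\em natural map}
\[
\m(x):=\min\{f(x),g(x)\},
\]
the minimum being taken in each coordinate.

Much of the existence theory for this problem rests on one integer. Let $f^\infty,g^\infty$ be the leading homogeneous terms of $f,g$, of degrees $a,b$, and assume that $\SOL(f^\infty,g^\infty)=\{0\}$. Pham and Nguyen \cite[Proposition~4.4]{PN} proved that if the local degree of $\min\{f^\infty,g^\infty\}$ at the origin is nonzero, then the problem is solvable whatever the lower order terms are. Their homotopy shows that this degree is the signed number of solutions. Its absolute value is therefore a number of solutions that the leading terms force on every nondegenerate problem. This raises two questions: how can the degree be computed from the coefficients, and how large can it be?

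For linear problems, in which $f$ is the identity map $Id$ and $g^\infty$ is an $R_0$-matrix, both questions have a long history; see \cite[Chapter~6]{CPS}. Howe and Stone \cite{HS} found matrices whose degree is exponential in $n$. Morris \cite{Morris} gave bounds for the maximal degree, and Stewart \cite{Stewart} gave examples in which it grows like $2^n/\sqrt{2\pi n}$. Gowda \cite{Gowda} defined the degree of an $R_0$-tensor, showed that it equals one for $R$-tensors, and built tensors that inherit the degree of a matrix. The index of an isolated solution plays a similar role in stability theory \cite{FP,Ha}. For nonlinear data, the only upper bounds we have found come from counting all solutions. A generic problem of degree $d$ has at most $(2d)^n$ solutions \cite[Proposition~3.1]{PN}, and for $f=Id$ the sharp count is $(d+1)^n$ \cite{HIST}.

For systems of polynomial {\em equations} the answers are classical. Eisenbud and Levine \cite{EL} and Khimshiashvili \cite{Khim} showed that the local degree is the signature of a quadratic form. Arnol'd \cite{Arnold} bounded the degree of a homogeneous map by the number of lattice points in the central section of a box, which generalizes the Petrovskii--Oleinik inequalities \cite{PO}. Khovanskii \cite{Kh79} proved that the bound is sharp. He also treated regions given by one polynomial inequality \cite{Kh79} and indices at the boundary of a half-space \cite{Kh98}. Recently, Bihan \cite{Bihan} bounded the degree of a polynomial map on the open orthant in terms of its number of monomials.

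These results do not apply directly to the natural map, which is not differentiable and encodes $2n$ inequalities. Nor can $\m$ be replaced by the polynomial map $(f_1g_1,\ldots,f_ng_n)$: for $f=g=Id$ their degrees are $1$ and $0$. The purpose of this paper is to show that both the signature formula and the Petrovskii--Oleinik inequality nevertheless have counterparts for complementarity problems.

Let $n\ge2$. Write $\Delta_n(a,b)$ for the largest absolute value of the local degree of $\min\{f^\infty,g^\infty\}$, and $W_n(s)$ for the largest coefficient of $(1+t+\cdots+t^{s-1})^n$. The latter is of order $s^{n-1}/\sqrt n$. We prove the following.
\begin{enumerate}
\item[(i)] The degree of the natural map is $2^{-n}$ times a sum of degrees of $3^n$ polynomial maps. This gives a signature formula for every pair of leading terms with $\SOL(f^\infty,g^\infty)=\{0\}$ (Theorems~\ref{T:dec} and~\ref{T:sig}).

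\item[(ii)] If $a$ or $b$ is odd, then
\[
\tfrac12W_n(a+b)\ \le\ \Delta_n(a,b)\ \le\ W_n(a+b),
\]
and neither of the constants $\frac12$ and $1$ can be improved. If $a$ and $b$ are even, then $\Delta_n(a,b)$ is zero for odd $n$ and lies between $W_n(a+b)$ and $2W_n(a+b)$ for even $n$ (Theorem~\ref{T:main}).

\item[(iii)] The largest absolute degree of an $R_0$-tensor of order $m$ and dimension $n$ is
\[
\Big(\frac12+O\Big(\frac1m\Big)\Big)W_n(m),
\]
with an absolute implied constant. The degrees of these tensors include $W_n(m)+1$ consecutive integers (Theorem~\ref{T:low} and Corollary~\ref{C:tensor}).

\item[(iv)] For arbitrary polynomial maps of degrees at most $a$ and $b$, the index of every isolated solution is $O\big((a+b)^{n-1}/\sqrt n\big)$ (Corollary~\ref{C:ball}).
\end{enumerate}
We do not determine $\Delta_n(a,b)$ exactly in general.

Section~\ref{S2} fixes the notation and states two classical results. The degree formulas are proved in Section~\ref{S3}, the upper bounds in Section~\ref{S4}, and the lower bounds in Section~\ref{S5}. Section~\ref{S6} compares the two bounds and contains the main theorem.

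\section{Preliminaries}\label{S2}

\subsection{Notations}
We assume $n\ge2$ throughout. For a positive integer $k$, let
\[
\psi_k(z):=z^{k-1}+z^{k-3}+\cdots+z^{1-k}=\frac{z^k-z^{-k}}{z-z^{-1}}.
\]
The constant term of a Laurent polynomial $P$ is denoted by $\CT P$.

Let $W(k_1,\ldots,k_n)$ be the largest coefficient of $\prod_i(1+t+\cdots+t^{k_i-1})$, or equivalently of $\prod_i\psi_{k_i}$. The coefficients of the first product form a symmetric unimodal sequence, so the largest one occurs in degree $\lfloor\frac12\sum_i(k_i-1)\rfloor$. We write $W_k(s):=W(s,\ldots,s)$, with $k$ arguments, and $W_0(s):=1$.

\subsection{Topological degree}
Let $\Omega\subset\R^n$ be bounded and open, and let $h\colon\overline\Omega\to\R^n$ be continuous without zeros on $\partial\Omega$. Its Brouwer degree is denoted by $\deg(h,\Omega,0)$. The local degree, or index, at an isolated zero $x^*$ is denoted by $\deg(h,x^*)$. We use the standard properties of the degree, for which see \cite[Section~2.1]{FP}: homotopy invariance, invariance under small uniform perturbations, excision, and multiplicativity for Cartesian products. If $h$ is smooth with nonzero Jacobian determinant near each of its zeros, then the degree is the sum of the signs of these determinants.

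\begin{definition}
Let $\mathbf a=(a_1,\ldots,a_n)$ and $\mathbf b=(b_1,\ldots,b_n)$ be tuples of positive integers. We call $(f,g)$ an {\em $R_0$-pair of type} $(\mathbf a,\mathbf b)$ if $f_i$ and $g_i$ are homogeneous polynomials on $\R^n$ of degrees $a_i$ and $b_i$, possibly zero, and $\SOL(f,g)=\{0\}$. Its {\em degree} is
\[
D(f,g):=\deg(\min\{f,g\},0).
\]
If $a_i=a$ and $b_i=b$ for all $i$, we speak of type $(a,b)$. The maximum of $|D(f,g)|$ over all $R_0$-pairs of this type is $\Delta_n(a,b)$.
\end{definition}

The homogeneous polynomial maps of degree $m-1$ are exactly the maps $g(x)=\mathcal Ax^{m-1}$, where $\mathcal A$ is a tensor of order $m$ and dimension $n$. Following \cite{Gowda}, $\mathcal A$ is an {\em $R_0$-tensor} if $(Id,g)$ is an $R_0$-pair, and then $\deg\mathcal A:=D(Id,g)$.

\subsection{Signatures and antichains}
Let $h_1,\ldots,h_n$ be real homogeneous polynomials of positive degrees $k_1,\ldots,k_n$ whose only common complex zero is the origin. The graded algebra $Q=\R[x]/(h_1,\ldots,h_n)$ has Hilbert series $\prod_i(1+t+\cdots+t^{k_i-1})$. Its top piece $Q_\sigma$, where $\sigma=\sum_i(k_i-1)$, is spanned by the Jacobian determinant of $h$. Let $L\colon Q\to\R$ be the linear functional that equals $1$ on this determinant and vanishes on $Q_j$ for $j<\sigma$. We denote by $\mathfrak q_h$ the quadratic form $p\mapsto L(p^2)$ on $Q_{\sigma/2}$, where $Q_{\sigma/2}=0$ if $\sigma$ is odd. Its signature is $\sig\mathfrak q_h$.

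\begin{lemma}[\cite{Arnold,EL,Khim}]\label{L:ELK}
In this situation,
\[
\deg(h,0)=\sig\mathfrak q_h\qquad\text{and}\qquad|\deg(h,0)|\le\CT\prod_{i=1}^n\psi_{k_i}.
\]
\end{lemma}

\begin{proof}
By the theorem of Eisenbud--Levine and Khimshiashvili, the bilinear form $L(pq)$ on $Q$ is nondegenerate and has signature $\deg(h,0)$. The orthogonal complement of $Q_{\sigma/2}$ is the direct sum of the totally isotropic subspaces $\bigoplus_{j<\sigma/2}Q_j$ and $\bigoplus_{j>\sigma/2}Q_j$, so it has signature zero. Finally, $\dim Q_{\sigma/2}=\CT\prod_i\psi_{k_i}$.
\end{proof}

\begin{lemma}\label{L:anti}
Let $A_1,\ldots,A_n$ be nonempty finite subsets of $\R$, and give $A_1\times\cdots\times A_n$ the componentwise order. Then every antichain has at most $W(\#A_1,\ldots,\#A_n)$ elements.
\end{lemma}

\begin{proof}
This is the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk \cite{BTK}.
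\end{proof}

\section{Degree formulas}\label{S3}

In this section the degree of the natural map is reduced to degrees of polynomial maps. Given maps $f$ and $g$ with values in $\R^n$, let $\mathcal H(f,g)$ be the family of the $3^n$ maps $h=(h_1,\ldots,h_n)$ obtained by choosing
\[
h_i\in\{f_i,\ g_i,\ f_ig_i\}\qquad\text{for } i=1,\ldots,n.
\]
Different choices count as different members of the family, even if they give the same map.

\begin{theorem}\label{T:dec}
Let $B\subset\R^n$ be an open ball and let $f,g\colon\overline B\to\R^n$ be continuous. If the functions $f_1g_1,\ldots,f_ng_n$ have no common zero on $\partial B$, then
\begin{equation}\label{E:dec}
\deg(\m,B,0)=\frac1{2^n}\sum_{h\in\mathcal H(f,g)}\deg(h,B,0).
\end{equation}
\end{theorem}

Expanding sign conditions into signs of products is a familiar device in real root counting \cite{PRS}. The next lemma shows that it can be applied to each component of a map separately.

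\begin{lemma}\label{L:one}
Let $u,v\colon\overline B\to\R$ and $H\colon\overline B\to\R^{n-1}$ be continuous, and suppose that $(uv,H)$ has no zero on $\partial B$. Write $d(\varphi):=\deg((\varphi,H),B,0)$. Then
\[
2\,d(\min\{u,v\})=d(u)+d(v)+d(uv).
\]
\end{lemma}

\begin{proof}
Every zero of $u$, $v$ or $\min\{u,v\}$ is a zero of $uv$, so the four degrees are defined. Neither they nor the hypothesis are affected by a small uniform perturbation of $H$. By Sard's theorem, we may thus assume that $H$ is smooth and that $0$ is a regular value of both $H$ and $H|_{\partial B}$. Then $\Gamma:=H^{-1}(0)$ is a disjoint union of finitely many circles and arcs, and $\Gamma\cap\partial B$ is the set of endpoints of the arcs. Orient $\Gamma$ by the tangent field $\tau$ defined by
\[
\langle\xi,\tau\rangle=\det(\xi,\nabla H_1,\ldots,\nabla H_{n-1})\qquad\text{for all }\xi\in\R^n,
\]
and let the $l$th arc run from $p_l$ to $q_l$.

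We claim that, for every continuous $\varphi$ without zeros on $\Gamma\cap\partial B$,
\begin{equation}\label{E:arcs}
d(\varphi)=\frac12\sum_l\big(\sgn\varphi(q_l)-\sgn\varphi(p_l)\big).
\end{equation}
Both sides are stable under small perturbations of $\varphi$. So we may assume that $\varphi$ is smooth and that $\varphi|_\Gamma$ has only simple zeros. The Jacobian determinant of $(\varphi,H)$ at such a zero is $\langle\nabla\varphi,\tau\rangle$. These numbers alternate in sign along each component of $\Gamma$. Hence a circle contributes zero, and an arc contributes the corresponding term of \eqref{E:arcs}.

For nonzero real numbers $\alpha,\beta$, a check of the four sign patterns gives
\[
2\sgn\min\{\alpha,\beta\}=\sgn\alpha+\sgn\beta+\sgn(\alpha\beta)-1.
\]
Apply this to the values of $u$ and $v$ at the points $p_l,q_l$. The constant $-1$ cancels in \eqref{E:arcs}, and the lemma follows.
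\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:dec}]
Permuting the components multiplies all four degrees in Lemma~\ref{L:one} by the same sign, so the lemma holds for any component. Apply it to $\m_1,\ldots,\m_n$ in turn. At the $i$th step, the component with index $k\ne i$ is one of $f_k$, $g_k$, $f_kg_k$, $\m_k$, and it vanishes only where $f_kg_k$ does. The hypothesis of the lemma therefore holds at every step.
\end{proof}

\begin{example}
Let $f=Id$ and $g(x)=(-x_1+x_2,\,3x_1-2x_2)$. The four linear members of $\mathcal H(f,g)$ have degrees $1,-1,-1,-1$. The four members with exactly one quadratic component have degree $0$, and $(x_1g_1,x_2g_2)$ has degree $-2$. Thus \eqref{E:dec} gives $D(f,g)=-1$, the value recorded in \cite[Example~1]{Gowda}.
\end{example}

For polynomial data, an explicit perturbation removes the hypothesis of Theorem~\ref{T:dec}.

\begin{theorem}\label{T:sig}
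Let $(f,g)$ be an $R_0$-pair of type $(\mathbf a,\mathbf b)$, and put
\[
f_i^\epsilon:=f_i+\epsilon x_i^{a_i},\qquad g_i^\epsilon:=g_i+\epsilon x_i^{b_i}.
\]
For all sufficiently small $\epsilon>0$, the origin is the only complex zero of each $h\in\mathcal H(f^\epsilon,g^\epsilon)$, and
\[
D(f,g)=\frac1{2^n}\sum_{h\in\mathcal H(f^\epsilon,g^\epsilon)}\sig\mathfrak q_h.
\]
\end{theorem}

\begin{proof}
The resultant of the forms $f_1^\epsilon g_1^\epsilon,\ldots,f_n^\epsilon g_n^\epsilon$ is a polynomial in $\epsilon$. It is not identically zero, because $\epsilon^{-2}f_i^\epsilon g_i^\epsilon\to x_i^{a_i+b_i}$ as $\epsilon\to\infty$. So for small $\epsilon>0$ these forms have no common complex zero other than the origin. The same is then true of every member of $\mathcal H(f^\epsilon,g^\epsilon)$. For small $\epsilon$, the degree of $\min\{f^\epsilon,g^\epsilon\}$ on the unit ball equals $D(f,g)$. It remains to apply Theorem~\ref{T:dec} and Lemma~\ref{L:ELK}.
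\end{proof}

The next proposition extends the formula to nonhomogeneous data, and in particular to the index of any isolated solution.

\begin{proposition}\label{P:hom}
Let $f_i,g_i$ be polynomials of degrees at most $a_i,b_i$, and let $B$ be an open ball with $\SOL(f,g)\cap\partial B=\emptyset$. Then there is an $R_0$-pair $(\hat f,\hat g)$ on $\R^{n+1}$, of type $((1,\mathbf a),(2,\mathbf b))$, with $D(\hat f,\hat g)=\deg(\m,B,0)$.
\end{proposition}

\begin{proof}
After a translation and a dilation, $B$ is the unit ball. For $(t,x)\in\R\times\R^n$, define the forms
\[
\hat f_0:=t,\quad \hat g_0:=t^2-\|x\|^2,\quad
\hat f_i:=t^{a_i}f_i(x/t),\quad \hat g_i:=t^{b_i}g_i(x/t).
\]
Let $M(t,x)\in\R^n$ have the components $\min\{\hat f_i,\hat g_i\}$, $i=1,\ldots,n$. For $t>0$, we have $M(t,x)=0$ exactly when $x/t\in\SOL(f,g)$. In particular,
\begin{equation}\label{E:cone}
M(\|x\|,x)\ne0\qquad\text{for all } x\ne0.
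\end{equation}
The function $\min\{\hat f_0,\hat g_0\}$ has the same sign as $t-\|x\|$ everywhere. So $(\hat f,\hat g)$ is an $R_0$-pair by \eqref{E:cone}. A linear homotopy in the first component shows that $D(\hat f,\hat g)=\deg(K_0,0)$, where
\[
K_\theta(t,x):=\big(t-\max\{\|x\|,\theta\},\ M(t,x)\big),\qquad\theta\in[0,1].
\]
By \eqref{E:cone}, for $\theta>0$ every zero of $K_\theta$ satisfies $\|x\|<t=\theta$. Homotopy invariance and excision give $D(\hat f,\hat g)=\deg(K_1,\Omega,0)$, where $\Omega:=(\frac12,\frac32)\times B$. On $\overline\Omega$ we have $K_1=(t-1,M(t,x))$. The linear homotopy from this map to $(t-1,\m(x))$ has a constant zero set, because $M(1,x)=\m(x)$. The last map has degree $\deg(\m,B,0)$.
\end{proof}

\section{Upper bounds}\label{S4}

For positive integers $a$ and $b$, let
\[
P_{a,b}:=\tfrac12(\psi_a+\psi_b+\psi_{a+b}).
\]
The coefficients of this Laurent polynomial are nonnegative and add up to $a+b$. The following theorem is the Petrovskii--Oleinik inequality of the title.

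\begin{theorem}\label{T:up}
Every $R_0$-pair $(f,g)$ of type $(\mathbf a,\mathbf b)$ satisfies
\begin{equation}\label{E:up}
|D(f,g)|\ \le\ \CT\prod_{i=1}^nP_{a_i,b_i}.
\end{equation}
If for each $i$ at least one of $a_i,b_i$ is odd, then
\[
|D(f,g)|\le W(a_1+b_1,\ldots,a_n+b_n).
\]
If the type is $(a,b)$ with $a$ and $b$ even, then $|D(f,g)|\le2W_n(a+b)$.
\end{theorem}

We prepare the proof with two estimates for coefficients. The first uses antichains in the manner of Erd\H os's solution of the Littlewood--Offord problem \cite{Erdos}.

\begin{lemma}\label{L:odd}
If for each $i$ at least one of $a_i,b_i$ is odd, then no coefficient of $\prod_iP_{a_i,b_i}$ exceeds $W(a_1+b_1,\ldots,a_n+b_n)$.
\end{lemma}

\begin{proof}
Put $s_i:=a_i+b_i$. The numbers $a_i,b_i,s_i$ do not all have the same parity, so the coefficients of $2P_{a_i,b_i}$ lie in $\{0,1,2\}$. List its $2s_i$ exponents, with multiplicity, in nondecreasing order, and assign them alternately to $A_i^0$ and $A_i^1$. Each of these sets consists of $s_i$ distinct integers, and
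\[
\prod_{i=1}^nP_{a_i,b_i}=\frac1{2^n}\sum_{\nu\in\{0,1\}^n}\ \prod_{i=1}^n\ \sum_{e\in A_i^{\nu_i}}z^e.
\]
For fixed $\nu$, the coefficient of $z^k$ in the product on the right counts the points of $\prod_iA_i^{\nu_i}$ with coordinate sum $k$. These points form an antichain, so Lemma~\ref{L:anti} applies.
\end{proof}

\begin{lemma}\label{L:even}
If $a$ and $b$ are even, then no coefficient of $P_{a,b}^{\,n}$ exceeds $2W_n(a+b)$.
\end{lemma}

\begin{proof}
Write $s:=a+b=2r$ and $N:=n(r-1)$. Multiplying by $z-z^{-1}$ verifies the identity
\[
P_{a,b}=\frac{z^{b/2}+z^{-b/2}}2\,(z^{a/2}+z^{-a/2})\,\psi_r.
\]
Multiplication by the first factor does not increase the largest coefficient. It therefore suffices to bound the coefficients of $(z^{a/2}+z^{-a/2})^n\psi_r^n$.

Let $\beta_k:=\binom nk$, and let $\gamma_j$ be the coefficient of $t^j$ in $(1+t+\cdots+t^{r-1})^n$. Both are defined for all integer indices, and an asterisk will denote the nonincreasing rearrangement of a sequence. Each nonzero coefficient to be bounded has the form $\sum_k\beta_k\gamma_{j(k)}$ with distinct indices $j(k)$. It is thus at most $\sum_l\beta^*_l\gamma^*_l$.

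Put $e:=N+\lfloor(n+1)/2\rfloor$ and
\[
\alpha_j:=\binom{n+1}{e-2j}=\beta_{e-2j}+\beta_{e-2j-1}.
\]
The sequence $\alpha$ arises by merging the terms of $\beta$ in pairs, so each partial sum of $\alpha^*$ is at least the corresponding partial sum of $\beta^*$. Summation by parts gives $\sum_l\beta^*_l\gamma^*_l\le\sum_l\alpha^*_l\gamma^*_l$.

Now $\gamma_j$ is a nonincreasing function of $|N-2j|$, and $\alpha_j$ is a nonincreasing function of $|N-2j-\eta|$ for some $\eta\in\{0,\frac12\}$. Distinct values of $|N-2j|$ differ by at least $2$. Ordering the indices by $|N-2j-\eta|$ therefore makes both sequences nonincreasing, and $\sum_l\alpha^*_l\gamma^*_l=\sum_j\alpha_j\gamma_j$. The last sum is the coefficient of $t^e$ in
\[
(1+t)^{n+1}(1+t^2+\cdots+t^{2r-2})^n=(1+t)(1+t+\cdots+t^{s-1})^n,
\]
so it is at most $2W_n(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:up}]
By Theorem~\ref{T:sig} and Lemma~\ref{L:ELK},
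\[
|D(f,g)|\le\frac1{2^n}\sum\CT\prod_{i=1}^n\psi_{k_i},
\]
where the sum runs over the $3^n$ choices of $k_i$ among $a_i$, $b_i$, $a_i+b_i$. This is \eqref{E:up}. The other assertions follow from Lemmas~\ref{L:odd} and~\ref{L:even}.
\end{proof}

\begin{corollary}\label{C:ball}
Let $f,g\colon\R^n\to\R^n$ be polynomial maps of degrees at most $a,b\ge1$, and let $B$ be an open ball with $\SOL(f,g)\cap\partial B=\emptyset$. Then
\[
|\deg(\m,B,0)|\le
\begin{cases}
3W_n(a+b)&\text{if $a$ or $b$ is odd},\\
6W_n(a+b)&\text{otherwise}.
\end{cases}
\]
In particular, this bounds the absolute value of the index of every isolated solution of $\PCP(f,g)$.
\end{corollary}

\begin{proof}
Proposition~\ref{P:hom} and \eqref{E:up} give the bound $\CT(P_{1,2}P_{a,b}^{\,n})$. The coefficients of $P_{1,2}$ add up to $3$, and those of $P_{a,b}^{\,n}$ are bounded by Lemmas~\ref{L:odd} and~\ref{L:even}.
\end{proof}

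\section{Lower bounds}\label{S5}

We now construct problems of large degree.

\begin{theorem}\label{T:low}
Let $a,b\ge1$, $s:=a+b$ and $m\ge2$.
\begin{enumerate}
\item[{\rm(i)}] If $a$ or $b$ is odd, then $\Delta_n(a,b)\ge\frac12W_n(s)$.
\item[{\rm(ii)}] If $a$ is even and $b$ is odd, then $\Delta_n(a,b)\ge W_n(s)-\frac12nas^{n-2}$.
\item[{\rm(iii)}] If $a$, $b$ and $n$ are even, then $\Delta_n(a,b)\ge W_n(s)$.
\item[{\rm(iv)}] The degrees of the $R_0$-tensors of order $m$ and dimension $n$ include $W_n(m)+1$ consecutive integers.
\end{enumerate}
\end{theorem}

The construction adapts Khovanskii's extremal vector fields \cite{Kh79}, whose components are products of linear forms. We start from a problem whose solutions fill a grid, as in \cite[Remark~4.1]{HIST}, and move the hyperplane at infinity through the middle of the grid. For $a=b=1$, examples of this size are already known \cite{Stewart}.

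Choose real numbers $0=r_{i,0}<r_{i,1}<\cdots<r_{i,s-1}$ for $i=1,\ldots,n$. For $j\in J:=\{0,\ldots,s-1\}^n$, put
\[
|j|:=\sum_ij_i,\qquad\rho(j):=\sum_ir_{i,j_i}.
\]
Fix $c>0$ outside $\rho(J)$. For $\theta\in[0,1]$, let $\lambda_\theta(x):=\theta+(x_1+\cdots+x_n)/c$ and
\[
f_i^\theta(x):=\prod_{k=0}^{a-1}\big(x_i-r_{i,k}\lambda_\theta(x)\big),\qquad
g_i^\theta(x):=\prod_{k=a}^{s-1}\big(r_{i,k}\lambda_\theta(x)-x_i\big).
\]
Let $E$ be the set of all $j\in J$ such that, for each $i$, either $j_i<a$ and $b$ is even, or $j_i\ge a$ and $a$ is even.

\begin{lemma}\label{L:ex}
The pair $(f^0,g^0)$ is an $R_0$-pair of type $(a,b)$. If $a$ or $b$ is odd, or if $n$ is even, then
\begin{equation}\label{E:ex}
(-1)^{n(a-1)}D(f^0,g^0)=\sum_{j\in J,\ \rho(j)<c}(-1)^{|j|}-\sum_{j\in E,\ \rho(j)>c}(-1)^{|j|}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that all products $f_i^\theta g_i^\theta$ vanish at $x$, and put $\lambda:=\lambda_\theta(x)$. Then there is $j\in J$ with $x_i=r_{i,j_i}\lambda$ for all $i$. Summing over $i$ gives
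\[
\lambda=\frac{\theta c}{c-\rho(j)}.
\]
For $\theta=0$ this forces $x=0$, so $(f^0,g^0)$ is an $R_0$-pair. The same formula shows that the sets $\SOL(f^\theta,g^\theta)$ are uniformly bounded. Hence $D(f^0,g^0)$ is the degree of $\m:=\min\{f^1,g^1\}$ on a large ball.

Let $\theta=1$. Each $j\in J$ gives one common zero $x^j$ of the products, and these points are distinct because $\lambda\ne0$. Put
\[
F_i(y):=\prod_{k<a}(y-r_{i,k}),\qquad G_i(y):=\prod_{k\ge a}(r_{i,k}-y),
\]
so that $f_i^1(x^j)=\lambda^aF_i(r_{i,j_i})$ and $g_i^1(x^j)=\lambda^bG_i(r_{i,j_i})$. Each of $F_i,G_i$ is positive at the roots of the other. Therefore $x^j$ is a solution if and only if $\lambda>0$ or $j\in E$. Note that $\lambda>0$ means $\rho(j)<c$.

Near a solution $x^j$, the function $\m_i$ equals $f_i^1$ if $j_i<a$, and it equals $g_i^1$ otherwise. Let $d_i:=a$ in the first case and $d_i:=b$ in the second. Then $\m_i$ is the product of $x_i-r_{i,j_i}\lambda_1(x)$ and a polynomial whose value at $x^j$ is
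\[
\lambda^{a-1}F_i'(r_{i,j_i})\qquad\text{or}\qquad\lambda^{b-1}G_i'(r_{i,j_i}),
\]
respectively. In both cases the derivative has sign $(-1)^{a-1-j_i}$. The affine map with components $x_i-r_{i,j_i}\lambda_1(x)$ has determinant $1-\rho(j)/c=1/\lambda$. Thus
\[
\deg(\m,x^j)=(-1)^{n(a-1)+|j|}\,(\sgn\lambda)^{1+\sum_i(d_i-1)}.
\]
It remains to see that the last exponent is odd for $j\in E$. If $a$ or $b$ is odd, the definition of $E$ makes every $d_i$ odd. Otherwise all $d_i$ are even, and so is $n$. In both cases $\sum_i(d_i-1)$ is even, and \eqref{E:ex} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:low}]
Let $\mu:=\lfloor n(s-1)/2\rfloor\ge1$ and $J_\mu:=\{j\in J:|j|=\mu\}$, so that $\#J_\mu=W_n(s)$. Take $r_{i,k}=k$. By \eqref{E:ex}, the degrees obtained for $c=\mu-\frac12$ and $c=\mu+\frac12$ differ by $\#J_\mu+\#(E\cap J_\mu)$ in absolute value. In each of the cases (i)--(iii) we get
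\[
\Delta_n(a,b)\ge\tfrac12\big(W_n(s)+\#(E\cap J_\mu)\big).
\]
This proves (i). It also proves (iii), where $E=J$. In case (ii) we have $E=\{a,\ldots,s-1\}^n$. At most $s^{n-2}$ points of $J_\mu$ have a given value in a given coordinate, so $\#(J_\mu\setminus E)\le nas^{n-2}$.

For (iv), let $a=1$ and $b=m-1$. Then $f^0=Id$ and $E\subset\{0\}$. Perturb the numbers $r_{i,k}$ with $k\ge1$ so that $\rho$ is injective and $\rho(j)$ differs from $|j|$ by less than $\frac12$. As $c$ increases from $\mu-\frac12$ to $\mu+\frac12$, it crosses exactly $W_n(m)$ values of $\rho$. By \eqref{E:ex}, each crossing changes the degree by $(-1)^\mu$.
\end{proof}

\section{The maximal degree}\label{S6}

We come to the main result. Its last part shows that the lower bounds of Theorem~\ref{T:low} are asymptotically exact when one map has much smaller degree than the other.

\begin{theorem}\label{T:main}
Let $n\ge2$, $a,b\ge1$ and $s:=a+b$.
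\begin{enumerate}
\item[{\rm(i)}] If $a$ or $b$ is odd, then $\frac12W_n(s)\le\Delta_n(a,b)\le W_n(s)$.
\item[{\rm(ii)}] If $a$ and $b$ are even, then $\Delta_n(a,b)=0$ for odd $n$, and $W_n(s)\le\Delta_n(a,b)\le2W_n(s)$ for even $n$.
\item[{\rm(iii)}] There is a constant $C$, independent of $n,a,b$, such that
\[
\Delta_n(a,b)\le\CT P_{a,b}^{\,n}\le
\begin{cases}
\big(\frac12+C\frac as\big)W_n(s)&\text{if $a$ is odd},\\[3pt]
\big(1+C\frac as\big)W_n(s)&\text{if $a,b,n$ are even}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

To prove (iii), we compare $P_{a,b}$ and $\psi_s$ on the unit circle. Put
\[
\chi(t):=\frac{\psi_s(e^{\mathrm it})}s=\frac{\sin st}{s\sin t},\qquad
\phi(t):=\frac{P_{a,b}(e^{\mathrm it})}s=\frac{\sin at+\sin bt+\sin st}{2s\sin t},
\]
and $w(\tau):=(1+\tau^2/20)^{-1/2}$. For $k\ge2$ we have $w^k\le e^{-k\tau^2/42}$ on $[0,1]$ and $w^k\le w(1)^{k-2}w^2$ on $[1,\infty)$. Since $w(1)<1$ and $w^2$ is integrable, it follows that
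\begin{equation}\label{E:int}
\int_0^\infty w^k\,d\tau=O(k^{-1/2}),\qquad
\int_0^\infty\min\{1,\tau^2\}\,w^k\,d\tau=O(k^{-3/2}).
\end{equation}
Here and below, all implied constants are absolute.

\begin{lemma}\label{L:trig}
Let $0<t\le\pi/2$ and $\tau:=st$. Then:
\begin{enumerate}
\item[{\rm(i)}] each of $|\chi(t)|$, $|\phi(t)|$, $|\phi(\pi-t)|$ is at most $w(\tau)$;
\item[{\rm(ii)}] $|\phi(t)-\chi(t)|\le\frac{2a}s\min\{1,\tau^2\}$;
\item[{\rm(iii)}] if $a$ is odd, then $|\phi(\pi-t)|\le\frac{2a}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\sin t\ge2t/\pi$ throughout.

(i) The three quantities are at most $3/(2s\sin t)\le3\pi/(4\tau)$. For $\tau\ge3$ this is at most $w(\tau)$, since $\frac{9\pi^2}{16}(\frac19+\frac1{20})<1$.

Let $\tau\le3$. Then $\chi(t)\ge0$, and $\chi(t)$ is the mean of $\cos kt$ over $k=s-1,s-3,\ldots,1-s$. The mean of $k^2$ is $(s^2-1)/3\ge s^2/4$, and $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$. Hence $\chi(t)\le1-\tau^2/20$. Since $|\psi_a|\le a$ and $|\psi_b|\le b$ on the unit circle, all three quantities are at most
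\[
\tfrac12\big(1+\chi(t)\big)\le1-\tau^2/40\le w(\tau).
\]

(ii) This follows from the identity
\[
\phi(t)-\chi(t)=\frac{2\sin(at/2)}{s\sin t}\,\sin\frac{bt}2\,\sin\frac{st}2,
\]
in which the first factor is at most $\pi a/(2s)$ in absolute value.

(iii) The numbers $b$ and $s$ have opposite parities. So the numerator of $\phi(\pi-t)$ is $\sin at\pm(\sin st-\sin bt)$, which is at most $2at$ in absolute value.
\end{proof}

For completeness, we also prove the following standard facts about $W_n(s)$.

\begin{lemma}\label{L:W}
Let $\delta\in\{0,1\}$ have the parity of $n(s-1)$. Then
\begin{equation}\label{E:W}
W_n(s)=\frac{2s^n}\pi\int_0^{\pi/2}\chi(t)^n\cos(\delta t)\,dt.
\end{equation}
Moreover, $s^{n-1}/\sqrt n\le W_n(s)=O(s^{n-1}/\sqrt n)$, and
\[
\lim_{s\to\infty}\frac{W_n(s)}{s^{n-1}}=\kappa_n:=\frac2\pi\int_0^\infty\Big(\frac{\sin\tau}\tau\Big)^nd\tau.
\]
\end{lemma}

\begin{proof}
The number $W_n(s)$ is the coefficient of $z^\delta$ in $\psi_s^n$, and the integrand in \eqref{E:W} is even and invariant under $t\mapsto\pi-t$. This gives \eqref{E:W}. Substitute $\tau=st$ and use Lemma~\ref{L:trig}(i). The upper bound then follows from \eqref{E:int}, and the limit follows by dominated convergence.

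For the lower bound, consider a sum of $n$ independent random variables, each uniform on $[0,s]$. Its variance is $ns^2/12$. Splitting each variable into its integer and fractional parts shows that the density of the sum is at most $M:=W_n(s)/s^n$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence $M\ge1/(s\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
If $a$ and $b$ are even, then $\m(-x)=\m(x)$ for every $R_0$-pair of type $(a,b)$. So $D(f,g)=(-1)^nD(f,g)$, and the degree vanishes for odd $n$. The rest of (i) and (ii), and the first inequality in (iii), are contained in Theorems~\ref{T:up} and~\ref{T:low}. It remains to estimate
\[
U:=\CT P_{a,b}^{\,n}=\frac{s^n}\pi\int_0^\pi\phi(t)^n\,dt.
\]

\subsubsection*{Case 1: $n=2$}
Here $W_2(s)=s$. The constant term of $\psi_k\psi_l$ is $\min\{k,l\}$ if $k$ and $l$ have the same parity, and it is zero otherwise. Hence $U\le(s+a)/2$ if $a$ is odd, and $U\le s+a/2$ if $a$ and $b$ are even.

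\subsubsection*{Case 2: $n\ge3$ and $a$ is odd}
By \eqref{E:W}, the difference $U-\frac12W_n(s)$ equals
\[
\frac{s^n}\pi\int_0^{\pi/2}\Big[\phi(t)^n-\chi(t)^n+\chi(t)^n(1-\cos\delta t)+\phi(\pi-t)^n\Big]dt.
\]
On this interval $|\chi(t)|(1-\cos t)\le\tan(t/2)/s\le1/s$. Together with Lemma~\ref{L:trig}, this bounds the absolute value of the integrand by
\[
\frac as\big(2n\min\{1,\tau^2\}+3\big)\,w(\tau)^{n-1}.
\]
Since $dt=d\tau/s$, the estimates \eqref{E:int} with $k=n-1$ and Lemma~\ref{L:W} give
\[
U-\tfrac12W_n(s)=O\Big(\frac as\cdot\frac{s^{n-1}}{\sqrt n}\Big)=O\Big(\frac as\,W_n(s)\Big).
\]

\subsubsection*{Case 3: $n\ge3$ and $a,b,n$ are even}
Now $\delta=0$ and $\phi(\pi-t)=-\phi(t)$. Thus
\[
U-W_n(s)=\frac{2s^n}\pi\int_0^{\pi/2}\big(\phi(t)^n-\chi(t)^n\big)\,dt,
\]
and the estimate of Case~2 applies again.
\end{proof}

\begin{remark}
Fix $n$ and let $b\to\infty$ through odd values. By Theorem~\ref{T:main}, $\Delta_n(1,b)/W_n(b+1)\to\frac12$. By Theorem~\ref{T:low}(ii) and Lemma~\ref{L:W}, $\Delta_n(2,b)/W_n(b+2)\to1$. So both constants in Theorem~\ref{T:main}(i) are optimal in every dimension.
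\end{remark}

Finally, we specialize to tensor complementarity problems.

\begin{corollary}\label{C:tensor}
Let $T_n(m)$ be the largest value of $|\deg\mathcal A|$ over all $R_0$-tensors of order $m\ge2$ and dimension $n\ge2$. With the absolute constant $C$ of Theorem~\ref{T:main},
\[
\frac12W_n(m)\le T_n(m)\le\frac1{2^n}\sum_{k=0}^n\binom nkW_k(2m-1)
\le\min\Big\{1,\frac12+\frac Cm\Big\}W_n(m).
\]
In particular, $T_n(m)\sim\frac12\kappa_nm^{n-1}$ as $m\to\infty$ with $n$ fixed. The number of distinct degrees of these tensors is $(1+O(1/m))\,W_n(m)$.
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{T:low}(iv). Since
\[
P_{1,m-1}=\frac12\Big(1+\sum_{|j|\le m-1}z^j\Big),
\]
the binomial theorem shows that the third expression in the chain is $\CT P_{1,m-1}^{\,n}$. The other inequalities now follow from \eqref{E:up}, Lemma~\ref{L:odd} and Theorem~\ref{T:main}(iii). The asymptotic formula follows from Lemma~\ref{L:W}. The number of distinct degrees lies between $W_n(m)+1$ and $2T_n(m)+1$, and $W_n(m)\ge m$.
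\end{proof}

\begin{example}
For $n=2$, the bounds $\frac m2\le T_2(m)\le\frac{m+1}2$ give the exact value $T_2(m)=\lceil m/2\rceil$. For $n=3$ we have $W_3(m)=\lceil3m^2/4\rceil$, and so
\[
\frac{3m^2}8\ \le\ T_3(m)\ \le\ \frac{3m^2+3m+2}8.
\]
In particular, $T_3(3)=4$. For $n=4$ we have $\kappa_4=\frac23$, so $T_4(m)\sim m^3/3$.
\end{example}

\end{document}
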